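# Six charges suffice: universal approximation of Euclidean-equivariant maps of scalar signals in every dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yarotsky's charge-conserving convnet approximates every continuous SE(2)-equivariant transformation of planar signals. In dimension $\nu$ a feature type is specified by $\lfloor\nu/2\rfloor$ charges. We prove that, for signals with scalar channels, six nonzero charges are enough in every dimension. The hidden features of our model are polynomials in six auxiliary vectors, processed by linear combinations, products and the Laplacian. Its limit points are exactly the continuous $\mathrm E(\nu)$-equivariant maps between $L^2$ spaces. With one extra operation of Pfaffian type, they are exactly the continuous $\mathrm{SE}(\nu)$-equivariant maps.

We also prove a dimension-free counterpart of Weyl's polarization theorem. If $G$ is the full orthogonal stabilizer of a family of polynomials on $\mathbb R^\nu$, then for every $k\ge6$ these polynomials and the scalar products generate, under the same three operations, all polynomial $G$-invariants of $k$ vectors. For polynomials in $r\ge2$ vectors, $k\ge\max(10,r+5)$ suffices. The proofs rest on a holonomy argument. We give no bounds on depth, width or polynomial degree.

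## 1 Introduction

### 1.1 Motivation

An intrinsically equivariant model assigns a group representation to each hidden layer. A basic design question is which representations must be available for the model to be complete, that is, able to approximate every continuous equivariant map.

Yarotsky [1] gave two constructions of complete models that bear on this question. For compact groups he used generating polynomial invariants, simplified by Weyl's theorem [2]: the invariants of any number of copies of a module $V$ are obtained from those of $\dim V$ copies. For planar rigid motions he introduced a convnet whose features carry an integer charge, conserved by its multiplication layers.

Both constructions become harder as the dimension grows. The number of copies in Weyl's theorem increases. An irreducible representation of $\mathrm{SO}(\nu)$ is labelled by $\lfloor\nu/2\rfloor$ charges, the entries of its highest weight. Symmetrization has the same dependence, because it stores a feature for every frame of $\nu$ vectors.

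One might expect this growth to be unavoidable. For permutation groups, invariants built with a bounded number of indices are incomplete [3, 4]. We show that the number of *vector variables*, and with it the number of nonzero charges, can nevertheless be bounded independently of $\nu$.

The reason is a dichotomy. Starting from a few generic vectors, one can contract them with the input to produce further vectors. Either these eventually span the space and provide coordinates, or the process stops. We prove that if it stops, the input has an actual orthogonal, unitary or symplectic symmetry accounting for all the missing directions.

### 1.2 Related work

Group convolutional networks were introduced in [5], and universality theorems for them appear in [6]. Steerable networks for $\mathrm E(\nu)$ are constructed in [7]. Features depending on a position and a single direction are proposed in [8] as a cheaper substitute for full frames.

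For point clouds in three dimensions, Dym and Maron [9] prove universality using representations of unbounded order. Hordan, Derksen, Petrache and Dym [10] bound this order in terms of the number of points. In dimension $\nu$, the Weisfeiler–Leman test on $(\nu-1)$-tuples is complete for point clouds [11]. We know of no published complete model for general signals in which the number of charges or frame vectors is independent of $\nu$.

The closest algebraic work is by Mendes and Radeschi. They introduced Laplacian algebras [12]. In [13] they proved that a separating Laplacian algebra of invariants is the whole invariant algebra. They also defined *generalized polarizations*, which are essentially the operations of our networks, and showed that these generate the invariants for a class of representations including those of finite groups. Our Theorem 3.2 gives this conclusion for every full stabilizer, with a threshold independent of the dimension. Its final step is a version of their separation principle.

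We use the index method of Andreev, Vinberg and Elashvili [14]. The subspaces of Section 2 resemble the generalized sections of [15], except that no group action is given in advance. The idea of extracting symmetries from holonomy is familiar from submanifold geometry, for instance [16].

### 1.3 Contribution of this paper

- In Section 2 we prove the dichotomy (Theorem 2.1). In particular, for any tuple of homogeneous polynomials on $\mathbb R^\nu$, the reflection in the subspace generated by five generic vectors is a symmetry of the tuple.
- In Section 3 we study networks whose features are polynomials in $k$ vectors. The inputs are polynomials in $r$ vectors, with $k\ge6$ if $r=1$ and $k\ge\max(10,r+5)$ otherwise. These networks separate all $\mathrm O(\nu)$-orbits (Theorem 3.1), generate all stabilizer invariants (Theorem 3.2), and are universal (Theorem 3.3).
- In Section 4 we extend [1, Theorem 4.1] to every dimension, using six charges (Theorem 4.1). Inputs and outputs have scalar channels. The group $\mathrm{SE}(\nu)$ uses an additional orientation operation.

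No genericity is assumed of the inputs. Only the auxiliary vectors are taken generic.

## 2 Generic vectors and hidden symmetries

### 2.1 The subspace generated by a tuple

Let $V=\mathbb R^\nu$ and fix $r\ge1$. An *input* is a finite tuple $\mathbf F$ of real homogeneous polynomials on $V^r$ with prescribed degrees. Inputs form a finite-dimensional $\mathrm O(\nu)$-module $\mathcal X$. Let $G_{\mathbf F}\subset\mathrm O(\nu)$ be the stabilizer of $\mathbf F$. We use the following constants throughout.

| | $j$ | $c=j+2$ | $k(r)$ |
|---|---|---|---|
| $r=1$ | $3$ | $5$ | $c+1=6$ |
| $r\ge2$ | $\max(6,r+1)$ | $\max(8,r+3)$ | $c+2=\max(10,r+5)$ |

Write $\nabla_a$ for the gradient in the $a$-th vector variable. Each component $F$ of degree $d\ge1$ defines multilinear forms
$$T(v_1,\dots,v_d)=(v_1\cdot\nabla_{a_1})\cdots(v_d\cdot\nabla_{a_d})F,\qquad 1\le a_i\le r.$$
This family is closed under permutations of arguments. Its restriction to a subspace $E$ carries the same information as $F|_{E^r}$. Define the vector $T^\sharp(v_1,\dots,v_{d-1})$ by
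$$\langle T^\sharp(v_1,\dots,v_{d-1}),v_d\rangle=T(v_1,\dots,v_d).$$

A *word* is a formal expression built from the variables $x_1,\dots,x_c$ by the operations $T^\sharp$ and linear combinations. For each input it defines a $G_{\mathbf F}$-equivariant polynomial map $w:V^c\to V$. We denote its Jacobian in $x_a$ by $\partial_aw$.

For $\mathbf x\in V^c$, let $E(\mathbf x)$ be the space of all values $w(\mathbf x)$. It is the smallest subspace containing $x_1,\dots,x_c$ and closed under all $T^\sharp$. Call $\mathbf x$ *generic* if $\dim E(\mathbf x)$ is maximal. Generic tuples form a nonempty Zariski open set, invariant under nonzero scaling.

**Theorem 2.1.** *Let $\mathbf x$ be generic for $\mathbf F$, and put $E=E(\mathbf x)$, $N=E^\perp$. There are a subspace $E_0\subset E$ and an algebra $\mathcal C\subset\operatorname{End}V$, closed under adjoints, with the following properties.*

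1. *$\mathcal CE_0=0$, $V=E_0\oplus\mathcal CV$, and $E=E_0+\sum_a\mathcal Cx_a$.*
2. *Restriction to $E$ is injective on $\mathcal C$. Both $E_0$ and $\mathcal C|_E$ are determined by the Euclidean space $E$ and the restricted input $\mathbf F|_{E^r}$.*
3. *On $E^r$, each component $F(y_1,\dots,y_r)$ is a polynomial in the functions*
$$\langle s,y_a\rangle,\quad\langle Cy_a,y_b\rangle\qquad(s\in E_0,\ C\in\mathcal C).\tag{2.1}$$
*Every such expression remains valid on $V^r$.*
4. *If $w(\mathbf x)=Cx_1$ with $C\in\mathcal C$, then $\partial_1w(\mathbf x)$ preserves $E$ and $N$, and equals $C$ on $N$.*

By property 3, every orthogonal map that fixes $E_0$ pointwise and commutes with $\mathcal C$ belongs to $G_{\mathbf F}$. This includes the reflection equal to $1$ on $E$ and $-1$ on $N$.

### 2.2 Stabilizers of generic tuples

For a Lie algebra acting by skew operators on a Euclidean space $W$, put $B_W(X)=-\operatorname{tr}_WX^2$. If the algebra $\mathfrak s$ is compact and simple, then $B_W=l\,B_{\mathfrak s}$, where $B_{\mathfrak s}$ refers to the adjoint module. The number $l$ is the *index* of $W$. It is additive over direct sums.

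Irreducible complex modules of index below one are tabulated in [14]. Doubling the index for modules not of real type gives the complete list of nontrivial irreducible real modules of index at most $1/3$, up to automorphisms of the algebra:

| Algebra | Module | Index |
|---|---|---|
| $\mathfrak{so}_m$, $m\ge5$ | $\mathbb R^m$ | $1/(m-2)$ |
| $\mathfrak{su}_m$, $m\ge3$ | $\mathbb C^m$ | $1/m$ |
| $\mathfrak{sp}_m$, $m\ge2$ | $\mathbb H^m$ | $1/(m+1)$ |
| $\mathfrak{so}_7$ | $\mathbb R^8$ | $1/5$ |
| $\mathfrak g_2$ | $\mathbb R^7$ | $1/4$ |
| $\mathfrak{so}_9$ | $\mathbb R^{16}$ | $2/7$ |
| $\mathfrak f_4$ | $\mathbb R^{26}$ | $1/3$ |

We call the first three rows *standard*. We write $\mathrm U(m,\mathbb K)$ for $\mathrm O(m)$, $\mathrm U(m)$, $\mathrm{Sp}(m)$ when $\mathbb K=\mathbb R,\mathbb C,\mathbb H$, respectively.

We also need the basic inequality of the index method. Let a compact group with Lie algebra $\mathfrak l$ act on $W$, and let the orbit of $z\in W$ have maximal dimension. By the slice theorem, the stabilizer algebra $\mathfrak l_z$ acts trivially on the normal space to the orbit. The tangent space is $\mathfrak l/\mathfrak l_z$, so
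$$B_W(Y)\le B_{\mathfrak l}(Y)\qquad(Y\in\mathfrak l_z).\tag{2.2}$$

**Lemma 2.1.** *Let $E$ be any Euclidean space equipped with an input on $E^r$, and let $\mathfrak g\subset\mathfrak{so}(E)$ be the Lie algebra of its stabilizer. There is an orthogonal decomposition*
$$E=E_0\oplus\bigoplus_{i\ge1}E_i,\qquad E_i\cong\mathbb K_i^{m_i\times p_i},$$
*with the following properties.*

1. *The group $H=\prod_i\mathrm U(m_i,\mathbb K_i)$, acting by left multiplication and trivially on $E_0$, preserves the input.*
2. *For $\mathbf y$ in a nonempty Zariski open subset of $E^j$, every element of $\mathfrak g$ annihilating $\mathbf y$ lies in the Lie algebra $\mathfrak h$ of $H$.*

*The space $E_0$, the group $H$, and the algebra of right multiplications on the blocks are determined by the input.*

*Proof.* **1. The blocks.** Let $\mathfrak s$ be a simple ideal of $\mathfrak g$ whose index on $E$ is at most $1/j$. By the table, the nontrivial part of the $\mathfrak s$-module $E$ is one of the following:

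- (a) a sum of $p$ copies of one standard module $\mathbb K^m$;
- (b) one of the listed modules $\mathbb R^8,\mathbb R^7,\mathbb R^{16}$ of $\mathfrak{so}_7,\mathfrak g_2,\mathfrak{so}_9$, or a sum of two inequivalent eight-dimensional modules of $\mathfrak{so}_8$;
- (c) the module $\mathbb R^{26}$ of $\mathfrak f_4$.

Cases (b) and (c) have index at least $1/5$, so they require $r=1$. In case (b), the corresponding group is transitive on the unit sphere, or on $S^7\times S^7$. Since $r=1$, the input is then invariant under the full orthogonal group of each nontrivial summand. The algebra $\mathfrak s$ is not an ideal in the resulting subalgebra of $\mathfrak g$. Thus (b) cannot occur.

Enumerate the ideals of type (a) as $\mathfrak s_i$, and let $E_i=\mathfrak s_iE$. The index bound gives $m_i\ge jp_i$ for $\mathbb K_i=\mathbb R,\mathbb C$, and $m_i\ge jp_i-1$ for $\mathbb K_i=\mathbb H$.

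A skew operator commuting with $\mathfrak s_i$ acts on $E_i$ by right multiplication, through $\mathfrak u(p_i,\mathbb K_i)$. This algebra has smaller dimension than $\mathfrak s_i$. The projections onto the blocks commute. If two blocks intersected, each of their ideals would therefore have smaller dimension than the other. Hence the blocks are orthogonal. Let $E_0$ be their orthogonal complement. These constructions depend only on $\mathfrak g$.

**2. Invariance under $H$.** For $m>rp$, the groups $\mathrm{SO}(m)$ and $\mathrm O(m)$ have the same orbits on $\mathbb R^{m\times rp}$. The same holds for $\mathrm{SU}(m)$ and $\mathrm U(m)$ on $\mathbb C^{m\times rp}$. Since $j>r$, this proves property 1. It also shows that $\mathfrak h\subset\mathfrak g$, and the description of the commutants shows that $\mathfrak h$ is an ideal. Write $\mathfrak g=\mathfrak h\oplus\mathfrak l$ with a complementary ideal $\mathfrak l$.

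**3. Generic stabilizers.** Put
$$W=E_0^j\oplus\bigoplus_i\big(\mathbb K_i^{p_i\times p_i}\big)^2.$$
Map $\mathbf y\in E^j$ to its $E_0$-components and to the matrices $y_{1,i}^*y_{2,i}$ and $y_{1,i}^*y_{3,i}$. This polynomial map is surjective and $H$-invariant. It is $\mathfrak l$-equivariant for the commutator action on the square matrices. So it suffices to show that a generic point of $W$ has zero stabilizer in $\mathfrak l$.

The action of $\mathfrak l$ on $W$ is faithful. Indeed, an element of its kernel vanishes on $E_0$ and acts on each block by a central imaginary scalar, so it belongs to $\mathfrak h$.

The invariant form $B_W-B_{\mathfrak l}$ splits over the centre and the simple ideals of $\mathfrak l$. By faithfulness it is positive definite on the centre. If a simple ideal acts nontrivially on some block, then $W$ contains two copies of its adjoint module, so the form is positive definite on it. Otherwise its index on $W$ is $j$ times its index on $E$. This exceeds one, except in case (c), where it equals one.

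By (2.2), a generic stabilizer thus lies in the sum of the ideals of type (c). These act on mutually orthogonal copies of $\mathbb R^{26}$ in $E_0$, and $j=3$. The stabilizer in $\mathfrak f_4$ of one generic vector is $\mathfrak{so}_8$, acting through its three eight-dimensional modules. A second generic vector reduces it to $\mathfrak{su}_3$, acting through three copies of $\mathbb C^3$. A third reduces it to zero. This proves property 2. ∎

### 2.3 Proof of Theorem 2.1

Choose a product of open balls $\mathcal B\subset V^c$ around $\mathbf x$, consisting of generic tuples. The spaces $E(\mathbf y)$ form a smooth vector bundle over $\mathcal B$. Equip it with the metric connection $\widetilde\nabla$ given by differentiation followed by orthogonal projection onto the fibre.

We will use the following observation twice. If $\mathbf y'\in E(\mathbf y)^c$ is close to $\mathbf y$, then $E(\mathbf y')\subset E(\mathbf y)$, and genericity gives
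$$E(\mathbf y')=E(\mathbf y).\tag{2.3}$$

**1. The input is parallel.** Each fibre is closed under every $T^\sharp$. Hence $T$ vanishes when one argument is normal to the fibre and the others lie in it. For sections $s_i$ and a direction $\alpha\in V^c$, this gives
$$\partial_\alpha T(s_1,\dots,s_d)=\sum_iT(s_1,\dots,\widetilde\nabla_\alpha s_i,\dots,s_d).$$
So parallel transport preserves the restricted input. Apply Lemma 2.1 to each fibre. The algebras $\mathfrak g$ and $\mathfrak h$ are preserved by parallel transport, and the curvature $R$ takes values in $\mathfrak g$.

**2. The curvature takes values in $\mathfrak h$.** Let $\alpha,\beta$ be constant directions, each changing only one of the $c$ vectors. Every unchanged vector $y_a$ is a section satisfying $\widetilde\nabla_\alpha y_a=\widetilde\nabla_\beta y_a=0$ identically. Therefore $R(\alpha,\beta)$ annihilates at least $c-2=j$ of the vectors $y_a$.

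Fix $\mathbf y\in\mathcal B$. There are tuples $\mathbf y'\in E(\mathbf y)^c$ arbitrarily close to $\mathbf y$ whose $j$-subtuples all lie in the open set of Lemma 2.1. By (2.3) they have the same fibre, and at these tuples $R(\alpha,\beta)\in\mathfrak h$. Continuity gives the same at $\mathbf y$. Bilinearity extends this to all $\alpha,\beta$.

By the Ambrose–Singer theorem [17], the holonomy algebra is spanned by parallel transports of curvature operators. Since $\mathcal B$ is simply connected, the holonomy group at $\mathbf x$ is contained in $H$. Consequently every $H$-invariant tensor on $E$ extends to a parallel tensor field over $\mathcal B$.

**3. Parallel vectors and operators come from $V$.** Let $s$ be a parallel section. Then $\langle s,y_a\rangle$ depends only on $y_a$, and its gradient in $y_a$ is $s$. Taking $a=1$ and $a=2$ shows that $s$ is a constant vector of $V$.

Now let $C$ be a parallel field of endomorphisms. For $a\ne b$,
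$$\partial_\alpha\langle Cy_a,y_b\rangle=\langle\alpha_a,C^*y_b\rangle+\langle Cy_a,\alpha_b\rangle.$$
Thus $\langle Cy_a,y_b\rangle$, and its gradient $Cy_a$ in $y_b$, depend only on $y_a,y_b$. Using two values of $b$, we see that $Cy_a$ depends only on $y_a$. The same holds for $C^*$.

In the identity $\langle Cy_1,y_2\rangle=\langle y_1,C^*y_2\rangle$, the right side is therefore linear in $y_1$. Since $y_2$ ranges over an open set, $Cy_1=\bar Cy_1$ for a fixed $\bar C\in\operatorname{End}V$.

Move $y_1$ within $E(\mathbf y)$. By (2.3) the fibre stays fixed, so the parallel operator $C$ stays fixed too. It follows that $C=\bar C|_{E(\mathbf y)}$ for every $\mathbf y\in\mathcal B$. Testing on the open set of pairs $(y_1,y_2)$ shows that $C\mapsto\bar C$ respects linear combinations, products and adjoints.

**4. Conclusion.** Take $E_0$ from Lemma 2.1. Let $\mathcal C$ consist of the extensions to $V$ of the right multiplications on the blocks, which are zero on $E_0$. Property 2 holds by construction. The parallel extension of $E_0$ is constant, so $y_1\in E_0+\mathcal Cy_1$ throughout $\mathcal B$. Hence $V=E_0\oplus\mathcal CV$.

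By Weyl's first fundamental theorem [2], the real polynomial invariants of $\mathrm U(m,\mathbb K)$ on matrices $Y\in\mathbb K^{m\times q}$ are generated by the real components of $Y^*Y$. Thus each $F|_{E^r}$ is a polynomial in (2.1). All tensors in such an identity are parallel, so it holds on every fibre. In particular it holds at $(y_1,\dots,y_r)$ for $\mathbf y\in\mathcal B$. These points form an open subset of $V^r$, which proves property 3.

The subspace $E_0+\sum_a\mathcal Cx_a$ is contained in $E$. By property 3, the reflection in it lies in $G_{\mathbf F}$. This reflection fixes $\mathbf x$, hence every $w(\mathbf x)$. So the subspace equals $E$, completing property 1.

The same reflection commutes with $\partial_1w(\mathbf x)$, which therefore preserves $E$ and $N$. If $w(\mathbf x)=Cx_1$, then $w(\mathbf y)-Cy_1$ is a section of the bundle vanishing at $\mathbf x$. Its derivative at $\mathbf x$ takes values in $E$. This proves property 4. ∎

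### 2.4 Reconstruction of the input

**Proposition 2.1.** *Let $\mathbf x,\mathbf x'$ be generic for $\mathbf F,\mathbf F'\in\mathcal X$, respectively. Suppose that the components of degree zero agree, and that for all words $u,w$ the numbers*
$$\langle u,w\rangle,\qquad\operatorname{tr}\partial_1w\tag{2.4}$$
*are the same for $(\mathbf F,\mathbf x)$ and $(\mathbf F',\mathbf x')$. Then some $g\in\mathrm O(\nu)$ satisfies $g\mathbf F=\mathbf F'$ and $g\mathbf x=\mathbf x'$.*

*Proof.* Matching the values of words defines an isometry $g_0:E\to E'$. It sends $\mathbf x$ to $\mathbf x'$ and intertwines the operations $T^\sharp$, so it identifies the restricted inputs. By property 2 it also identifies the spaces $E_0$ and the algebras $\mathcal C$.

For $C\in\mathcal C$, choose a word with $w(\mathbf x)=Cx_1$. Property 4 gives
$$\operatorname{tr}\partial_1w=\operatorname{tr}(\partial_1w|_E)+\operatorname{tr}(C|_N).$$
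The first term on the right is determined by the restricted input and $\mathbf x$. The same formula holds for $\mathbf F'$. Thus $N$ and $N'$ are orthogonal $\mathcal C$-modules with equal characters, and there is a $\mathcal C$-linear isometry $g_1:N\to N'$.

The map $g=g_0\oplus g_1$ preserves all functions (2.1). By property 3, the two inputs are given by the same polynomials in these functions. Hence $g\mathbf F=\mathbf F'$. ∎

## 3 Networks with a bounded number of vector variables

### 3.1 The model

The features of a *$k$-vector network*, $k\ge r$, are polynomials in $\xi_1,\dots,\xi_k\in V$. Its initial features are
$$1,\qquad\langle\xi_a,\xi_b\rangle,\qquad F(\xi_1,\dots,\xi_r)\quad(F\text{ a component of }\mathbf F).$$
Each of its finitely many layers has the form
$$P'_n=\sum_m\alpha_{nm}P_m+\sum_m\beta_{nm}\Delta P_m+\sum_{m,m'}\gamma_{nmm'}P_mP_{m'},\tag{3.1}$$
with real weights and with $\Delta$ the Laplacian on $V^k$. We write $P^{\mathbf F}$ for an output feature and call $P^{\mathbf F}(0)$ its *readout*.

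A network stores finitely many coefficients and is exactly $\mathrm O(\nu)$-equivariant. The irreducible constituents of $\mathbb R[V^k]$ have Young diagrams with at most $k$ rows [2]. Thus every feature type has at most $k$ nonzero charges.

An *oriented* network may also form, from features $Q,R_1,\dots,R_{\nu-2q}$ with $0\le q\le\nu/2$, the polynomial
$$\operatorname{Vol}(Q;R_1,\dots,R_{\nu-2q})=*\big(\omega_Q^{\wedge q}\wedge\nabla_kR_1\wedge\dots\wedge\nabla_kR_{\nu-2q}\big).\tag{3.2}$$
Here
$$\omega_Q=\sum_{s,t}\frac{\partial^2Q}{\partial\xi_{1,s}\partial\xi_{k,t}}\,e_s\wedge e_t,$$
and $*$ extracts the coefficient of $e_1\wedge\dots\wedge e_\nu$. Up to a constant, (3.2) is the Pfaffian of a bordered matrix. Oriented networks are $\mathrm{SO}(\nu)$-equivariant.

Several further operations can be assembled from (3.1). First,
$$\Gamma(P,Q)=\sum_a\langle\nabla_aP,\nabla_aQ\rangle=\tfrac12\big(\Delta(PQ)-P\Delta Q-Q\Delta P\big).$$
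Put $D_{ab}=\xi_a\cdot\nabla_b$. Then $\Gamma(\langle\xi_a,\xi_b\rangle,\cdot)=D_{ab}+D_{ba}$, and
$$[D_{aa},D_{ab}+D_{ba}]=D_{ab}-D_{ba}\quad(a\ne b),\qquad[\Delta,D_{ab}]=2\nabla_a\cdot\nabla_b.$$
So all $D_{ab}$ and $\nabla_a\cdot\nabla_b$ are available. The partial Laplacians give $\Gamma_a(P,Q)=\langle\nabla_aP,\nabla_aQ\rangle$. Homogeneous components of a feature are extracted by polynomials in the Euler operator $\sum_aD_{aa}$.

**Lemma 3.1.** *Let $k\ge k(r)$. For every word $w$ and every $b>c$, some $k$-vector network computes*
$$L_{w,b}=\langle w(\xi_1,\dots,\xi_c),\xi_b\rangle$$
*for all inputs. The functions (2.4), and $\langle(\partial_1w)\xi_a,\xi_b\rangle$ for $a,b>c$, are also computable.*

*Proof.* It suffices to take $b=k$, since $L_{w,b}=D_{bk}L_{w,k}$. Call a vector-valued polynomial $w$ in the input and $\xi_1,\dots,\xi_c$ *computable* if $L_{w,k}$ is. Variables and linear combinations cause no difficulty. We must treat the operations $T^\sharp$. Note that $\Gamma_b(L_{u,b},Q)=u\cdot\nabla_bQ$ for $b>c$.

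If $r=1$, obtain $F(\xi_k)=D_{k1}^dF(\xi_1)/d!$, and apply $u_1\cdot\nabla_k,\dots,u_{d-1}\cdot\nabla_k$. The $u_i$ do not depend on $\xi_k$, so the result is $T(u_1,\dots,u_{d-1},\xi_k)$.

If $r\ge2$, then also $k-1>c$. The gradients $\nabla_aF$ are computable, using $D_{ka}F$. If $u$ and $w$ are computable, so is $(\partial_aw)u$, using
$$\Gamma_{k-1}\big(L_{u,k-1},D_{k-1,a}L_{w,k}\big).$$
We claim that every expression $(\partial_{a_1}\cdots\partial_{a_t}\nabla_{a_d}F)(u_1,\dots,u_t)$ with computable $u_i$ is computable. Differentiate such an expression in one variable along $u_{t+1}$. The product rule gives the desired expression of order $t+1$, plus expressions of order $t$ with computable arguments. This proves the claim by induction. The case $t=d-1$ gives $T^\sharp$.

The remaining functions are $\Gamma_k(L_{u,k},L_{w,k})$, $(\nabla_1\cdot\nabla_k)L_{w,k}$ and $D_{a1}L_{w,b}$. ∎

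### 3.2 Separation of orbits

**Theorem 3.1.** *Let $k\ge k(r)$ and let $\nu$ be arbitrary. Two inputs have the same readouts in all $k$-vector networks if and only if they lie in one $\mathrm O(\nu)$-orbit. For oriented networks the same holds with $\mathrm{SO}(\nu)$.*

*Proof.* Readouts are invariant, so assume that they agree for $\mathbf F$ and $\mathbf F'$. Let $S$ be the unit sphere of $V^k$. The mean of a polynomial $P$ over $S$ is a universal linear combination of the numbers $\Delta^tP(0)$. Hence, for every network $P$, the functions $P^{\mathbf F}$ and $P^{\mathbf F'}$ have the same moments on $S$. They therefore have the same distribution and the same range.

Every $\boldsymbol\xi\in S$ has a partner $\boldsymbol\xi'\in S$ satisfying
$$P^{\mathbf F}(\boldsymbol\xi)=P^{\mathbf F'}(\boldsymbol\xi')\quad\text{for all networks }P.\tag{3.3}$$
Otherwise compactness would give finitely many $P_i$ such that $\sum_i(P_i-P_i^{\mathbf F}(\boldsymbol\xi))^2$ is positive on $S$ for the input $\mathbf F'$. For $\mathbf F$ it vanishes at $\boldsymbol\xi$, contradicting the equality of ranges.

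Assume, by symmetry, that the generic dimension of $E$ for $\mathbf F$ is at least that for $\mathbf F'$. Choose $\boldsymbol\xi$ whose first $c$ vectors form a generic tuple $\mathbf x$, and let $\mathbf x'$ be the corresponding part of its partner. By Lemma 3.1 the quantities (2.4) agree. In particular the generated spaces have equal dimensions, so $\mathbf x'$ is generic. Proposition 2.1 gives $g\in\mathrm O(\nu)$ with $g\mathbf F=\mathbf F'$ and $g\mathbf x=\mathbf x'$.

For oriented networks we may require (3.3) for all oriented $P$. If $G_{\mathbf F}$ contains an element of determinant $-1$, the two kinds of orbits coincide. Suppose that it does not.

Every simple $\mathcal C$-submodule of $N$ then has even real dimension, because changing the sign on that submodule alone preserves $\mathbf F$. Consequently each factor $\mathbb K^{p\times p}$ of $\mathcal C$ acting on $N$ contains a skew element with square $-1$. So some skew $J\in\mathcal C$ is invertible on $N$.

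Choose words with $w(\mathbf x)=Jx_1$ and with $w_1(\mathbf x),\dots,w_e(\mathbf x)$ a basis of $E$. By property 4 of Theorem 2.1, the $\Lambda^2N$-component of $\omega_{L_{w,k}}$ is nondegenerate. Therefore $\operatorname{Vol}(L_{w,k};L_{w_1,k},\dots,L_{w_e,k})$, which depends only on the first $c$ vectors, is nonzero at $(\mathbf F,\mathbf x)$. Its value at $(\mathbf F',\mathbf x')$ differs by the factor $\det g$. By (3.3), $\det g=1$. ∎

One vector variable would not suffice, as the Clifford systems of [18] show. Take five anticommuting symmetric involutions $A_0,\dots,A_4$ of $\mathbb R^8$, and put $F_i=\langle A_i\xi,\xi\rangle$. The identities $\Delta F_i=0$ and $\Gamma(F_i,F_{i'})=4\delta_{ii'}|\xi|^2$ determine every one-vector readout. They survive the substitution $A_0\mapsto-A_0$, which changes the sign of the scalar $A_0\cdots A_4=\pm1$.

### 3.3 Polarization independent of the dimension

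**Theorem 3.2.** *Let $\mathbf F$ be any input and $k\ge k(r)$. Then $\mathbb R[V^k]^{G_{\mathbf F}}$ is the smallest unital algebra $\mathcal A$ that contains the components $F(\xi_1,\dots,\xi_r)$ and the scalar products $\langle\xi_a,\xi_b\rangle$, and is closed under $\Delta$.*

*Proof.* The algebra $\mathcal A$ consists of the network outputs for the input $\mathbf F$, and these are $G_{\mathbf F}$-invariant.

Suppose that $\mathcal A$ takes the same values at $\boldsymbol\xi$ and $\boldsymbol\xi'$, and that $\mathbf x=(\xi_1,\dots,\xi_c)$ is generic. We show that the two points lie in one $G_{\mathbf F}$-orbit. By Lemma 3.1 and Proposition 2.1, we may assume that their first $c$ vectors coincide.

For $a>c$, the functions $L_{w,a}$ show that $\xi_a$ and $\xi'_a$ have the same projection on $E$. Let $n_a,n'_a$ be their projections on $N$. The last functions in Lemma 3.1, together with property 4, give
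$$\langle Cn_a,n_b\rangle=\langle Cn'_a,n'_b\rangle\qquad(C\in\mathcal C).$$
Hence $\sum_aC_an_a\mapsto\sum_aC_an'_a$ is a well-defined $\mathcal C$-linear isometry between submodules of $N$. Their orthogonal complements have equal characters, so it extends to $N$. Extended by the identity on $E$, it belongs to $G_{\mathbf F}$ and sends $\boldsymbol\xi$ to $\boldsymbol\xi'$.

Let $\delta\in\mathcal A$ be a nonzero Gram determinant of words, of maximal size. Let $f$ be a homogeneous invariant polynomial. For $\tau>0$, the function $f\delta^2/(\delta^2+\tau)$ is continuous on $S$ and constant on each joint level set of $\mathcal A$. By the Stone–Weierstrass theorem it is a uniform limit of elements of $\mathcal A|_S$. Letting $\tau\to0$, we find that $f$ lies in the $L^2(S)$-closure of $\mathcal A$.

Finally, $\mathcal A$ is graded and closed under $\Delta$ and multiplication by $|\boldsymbol\xi|^2$. It therefore contains the harmonic components of its elements. Thus $\mathcal A|_S$ is the orthogonal sum of its intersections with the finite-dimensional spaces of spherical harmonics. Every harmonic component of $f$ belongs to $\mathcal A$, and so does $f$. ∎

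The theorem extends to arbitrary families of polynomials on $V^r$. Their homogeneous components lie in $\mathcal A$, and finitely many of them already define the same stabilizer, by Noetherianity.

### 3.4 Universal approximation

**Theorem 3.3.** *Let $k\ge k(r)$ and $D\ge0$. Every continuous $\mathrm O(\nu)$-equivariant map $f$ from $\mathcal X$ to the polynomials of degree at most $D$ on $V^k$ can be approximated by $k$-vector networks, uniformly on compact sets.*

*Proof.* For $D=0$, the readouts form a unital algebra separating orbits, and the Stone–Weierstrass theorem applies.

In general, fix an invariant compact set $K$, an invariant norm on the target, and $\epsilon>0$. For each $\mathbf F\in K$, the polynomial $f(\mathbf F)$ is $G_{\mathbf F}$-invariant. By Theorem 3.2, some network outputs it at $\mathbf F$. Truncate this network to degree $D$. It is then $\epsilon$-close to $f$ on an invariant neighbourhood of $\mathbf F$.

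Choose a finite subcover, with networks $P_i$, and a subordinate invariant partition of unity $\chi_i$. The map $\sum_i\chi_iP_i$ is $\epsilon$-close to $f$ on $K$. It remains to approximate the $\chi_i$ using the case $D=0$. ∎

For invariant maps, the polynomial layers can be replaced by conventional ones. Let $\nu\ge k$, and regard an orthonormal $k$-frame as a $\nu\times k$ matrix $\mathbf e$. A *frame network* starts from finitely many features $F(\mathbf eZ)$ with fixed $Z\in\mathbb R^{k\times r}$. It forms new features by affine combinations, a pointwise activation $\sigma$, and convolutions
$$\phi\mapsto\int\kappa(\mathbf e^{\mathsf T}\mathbf e')\phi(\mathbf e')\,d\mathbf e'$$
with continuous $\kappa$. Its output is the average of a feature.

**Proposition 3.1.** *Let $\nu\ge k\ge k(r)$, and let $\sigma$ be continuous and non-polynomial. Frame networks approximate every continuous $\mathrm O(\nu)$-invariant function on $\mathcal X$, uniformly on compact sets.*

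*Proof.* Every tuple in $V^k$ has the form $\mathbf eZ$ with $Z\in\mathbb R^{k\times k}$. By interpolation, a polynomial $P$ of bounded degree is determined by finitely many functions $P(\mathbf eZ_t)$. This encoding is equivariant, turns products into pointwise products, and turns scalar products into constants.

The Laplacian and the readout become equivariant linear maps between finite-dimensional spaces of functions. Extended by zero on orthogonal complements, they are integral operators with continuous invariant kernels. Such kernels depend only on $\mathbf e^{\mathsf T}\mathbf e'$.

Finally, one-hidden-layer networks with activation $\sigma$ approximate multiplication uniformly on compact sets [19, Theorem 3.1]. All operations are continuous in the uniform norm, so we can approximate any readout. Apply Theorem 3.3. ∎

## 4 Convnets with six charges

### 4.1 The convnet

Let $\mathcal V=L^2(\mathbb R^\nu,\mathbb R^{d_{\rm in}})$ and $\mathcal U=L^2(\mathbb R^\nu,\mathbb R^{d_{\rm out}})$. Euclidean motions act on the spatial argument only. Following [1], our model has a grid spacing $\lambda$, a spatial range $\Lambda$, and three groups of layers.

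**Smoothing layers.** Average the signal $\mathbf\Phi$ over the cubic cells centred at the nodes of $(\lambda\mathbb Z)^\nu$. Then apply
$$\Big(1+\frac{\lambda^2}{4\nu}\Delta^{(\lambda)}\Big)^{\lceil2\nu/\lambda^2\rceil},$$
where $\Delta^{(\lambda)}$ is the nearest-neighbour Laplacian. Call the result $\mathbf\Phi^{(\lambda)}$.

**Differentiation layers.** With $\nabla^{(\lambda)}$ the vector of central differences, compute at each node $x$ the homogeneous polynomials
$$F_{t,a}(\xi_1)=(\xi_1\cdot\nabla^{(\lambda)})^t\,\Phi_a^{(\lambda)}(x),\qquad0\le t\le T_{\rm diff},\quad1\le a\le d_{\rm in}.\tag{4.1}$$

**Multiplication layers.** At every node in $[-\Lambda,\Lambda]^\nu$, apply the same six-vector network to (4.1), and take $d_{\rm out}$ readouts. Extend the output by constants on these cells and by zero elsewhere.

We call the resulting map $\widehat f_\lambda:\mathcal V\to\mathcal U$ a *six-charge convnet*. It is *oriented* if (3.2) is allowed. It uses finitely many cell averages and finitely many arithmetic operations.

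Let $\rho_\tau$ be the centred Gaussian density with covariance $\tau I$. The next lemma extends [1, Lemma 4.1] and is proved in Appendix A.

**Lemma 4.1.** *For every multi-index $\alpha$, the maps $\mathbf\Phi\mapsto(\nabla^{(\lambda)})^\alpha\mathbf\Phi^{(\lambda)}$, with values extended by constants on cells, converge as $\lambda\to0$ to $\mathbf\Phi\mapsto\partial^\alpha\rho_1*\mathbf\Phi$ in the operator norm from $L^2$ to $L^\infty$.*

### 4.2 The main result

We use the notion of approximation from [1, Section 4.3].

**Definition 4.1.** A map $f:\mathcal V\to\mathcal U$ is a *limit point* of a class of convnets if the following holds. Given a compact $K\subset\mathcal V$ and $\epsilon,\Lambda_0>0$, one can fix all parameters other than $\lambda$, with $\Lambda>\Lambda_0$, so that $\sup_K\|\widehat f_\lambda-f\|\le\epsilon$ for all sufficiently small $\lambda$.

**Theorem 4.1.** *In every dimension $\nu$, the limit points of six-charge convnets are exactly the norm-continuous $\mathrm E(\nu)$-equivariant maps $\mathcal V\to\mathcal U$. The limit points of oriented six-charge convnets are exactly the norm-continuous $\mathrm{SE}(\nu)$-equivariant maps.*

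*Proof.* Let $O$ denote $\mathrm O(\nu)$ or $\mathrm{SO}(\nu)$, as appropriate. Replacing (4.1) by $(\xi_1\cdot\nabla)^t(\rho_1*\Phi_a)(x)$ and removing the cutoff gives a map $\widetilde f:\mathcal V\to L^\infty$. It is exactly equivariant under $\mathbb R^\nu\rtimes O$. The readouts are polynomial in their inputs, so Lemma 4.1 gives
$$\widehat f_\lambda\longrightarrow\mathbf 1_{[-\Lambda,\Lambda]^\nu}\widetilde f\tag{4.2}$$
in $L^2$, uniformly on bounded subsets of $\mathcal V$.

**Necessity.** A limit point is continuous on every compact subset of the metric space $\mathcal V$, hence continuous.

Fix a signal $\mathbf\Phi$, a motion $\gamma\in\mathbb R^\nu\rtimes O$, and a ball $B\subset\mathbb R^\nu$. Apply Definition 4.1 to $\{\mathbf\Phi,\gamma\mathbf\Phi\}$, with a cube containing $B\cup\gamma^{-1}B$. By (4.2) and the equivariance of $\widetilde f$,
$$\|f(\gamma\mathbf\Phi)-\gamma f(\mathbf\Phi)\|_{L^2(B)}\le2\epsilon.$$
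Since $\epsilon$ and $B$ are arbitrary, $f$ is equivariant.

**Sufficiency.** Let $f$ be continuous and equivariant, and fix $K,\epsilon,\Lambda_0$.

**1. Localization.** The set $f(K)$ is compact. We can therefore choose $\tau>0$ and $\Lambda>\Lambda_0$ such that $\mathbf 1_{[-\Lambda,\Lambda]^\nu}(\rho_\tau*f(\mathbf\Phi))$ is within $\epsilon/3$ of $f(\mathbf\Phi)$ on $K$. The map
$$\varphi(\mathbf\Phi)=(\rho_\tau*f(\mathbf\Phi))(0)$$
is continuous and $O$-invariant, and $(\rho_\tau*f(\mathbf\Phi))(x)=\varphi(\mathbf\Phi(\cdot+x))$. The signals $\mathbf\Phi(\cdot+x)$ with $\mathbf\Phi\in K$ and $x\in[-\Lambda,\Lambda]^\nu$ form a compact set $K_1$.

**2. Separation.** The scalar functionals $\mathbf\Phi\mapsto\widetilde f(\mathbf\Phi)(0)$ form a unital algebra of continuous functions. Suppose that they all agree on $\mathbf\Phi$ and $\mathbf\Phi'$.

By Theorem 3.1, for each $T_{\rm diff}$ some element of $O$ matches the Taylor polynomials of that order of $\rho_1*\mathbf\Phi$ and $\rho_1*\mathbf\Phi'$ at zero. The sets of such elements are compact and nested, so one $g\in O$ matches all orders. The smoothed signals are real analytic, and Gaussian convolution is injective. Hence $\mathbf\Phi'=g\mathbf\Phi$ and $\varphi(\mathbf\Phi')=\varphi(\mathbf\Phi)$.

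**3. Approximation.** Apply the Stone–Weierstrass theorem to each component of $\varphi$. We obtain $\widetilde f$ with
$$|\widetilde f(\mathbf\Phi)(0)-\varphi(\mathbf\Phi)|\le\frac{\epsilon}{3(2\Lambda)^{\nu/2}}\qquad(\mathbf\Phi\in K_1).$$
By translation equivariance, $\mathbf 1_{[-\Lambda,\Lambda]^\nu}\widetilde f$ is within $2\epsilon/3$ of $f$ on $K$. Now (4.2) completes the proof. ∎

## 5 Discussion

The number of vector variables needed for a complete orthogonally equivariant model is bounded in terms of the type of its input, independently of the dimension. For scalar signals, six variables suffice. This restricts the feature types once $\nu\ge14$. In lower dimensions the theorem still shows that products and one Laplacian, together with (3.2) for orientation, can replace general tensor product decompositions.

We do not claim that six is optimal. By the example in Section 3.2, the least number that separates all inputs with $r=1$ in all dimensions lies between two and six. It would be particularly interesting to decide whether two suffice.

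The results concern expressivity. The number of nonzero charges is bounded, but their magnitudes are not, and neither are depth and width. For this reason there is no conflict with the lower bounds of [3, 4], and no efficient algorithm for testing equivalence of tensors follows. Approximation rates would require a quantitative form of Theorem 2.1, for subspaces that are only approximately closed under the operations $T^\sharp$.

Finally, our convnet performs all spatial operations before the nonlinear ones, as in [1]. We do not know whether interleaving them would permit a bound on the total tensor order that is also independent of the dimension.

## A Proof of Lemma 4.1

We follow the Fourier argument of [1, Appendix A]. It suffices to treat one channel. At a node $x$, the discrete operator has the value $(\Psi_\lambda*\Phi)(x)$ for a step function $\Psi_\lambda$. Its lattice symbol is
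$$m_\lambda(p)=\prod_s\Big(\frac{i\sin\lambda p_s}{\lambda}\Big)^{\alpha_s}\Big(1-\frac1\nu\sum_s\sin^2\frac{\lambda p_s}2\Big)^{\lceil2\nu/\lambda^2\rceil}.$$
This converges pointwise to $(ip)^\alpha e^{-|p|^2/2}$, the Fourier transform of $\Psi=\partial^\alpha\rho_1$. On $[-\pi/\lambda,\pi/\lambda]^\nu$ we have
$$|m_\lambda(p)|\le|p|^{|\alpha|}e^{-2|p|^2/\pi^2}.$$
Parseval's identity and dominated convergence give $\|\Psi_\lambda\|_2\to\|\Psi\|_2$.

The Fourier transform of the step function is
$$m_\lambda(p)\prod_s\frac{\sin(\lambda p_s/2)}{\lambda p_s/2},$$
which has the same pointwise limit. Pointwise convergence together with convergence of norms implies $\Psi_\lambda\to\Psi$ in $L^2$.

By the Cauchy–Schwarz inequality, the operator norm of the difference in the lemma is at most
$$\|\Psi_\lambda-\Psi\|_2+\sup_{|h|\le\lambda\sqrt\nu}\|\Psi(\cdot+h)-\Psi\|_2.$$
Both terms tend to zero. ∎
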